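# Approximation of Polyhedral M-convex Functions by Linear Programs over Base Polyhedra

Claude

*Autonomous unpublished manuscript*

The value function of a linear program over a base polyhedron, with prescribed sums over the blocks of a partition, is polyhedral M-convex. We prove that every polyhedral M-convex function $f$ is a limit of such value functions, and we determine the worst-case rate. Suppose that the slopes of $f$ in the exchange directions lie, after a linear function is subtracted, in a $\mathbf Q$-vector space of dimension $d\ge1$. Then a base polyhedron on $O(\varepsilon^{-d})$ elements reproduces the minimizers of $f$ to within $\varepsilon$, under all linear perturbations simultaneously. In integer variables, take a valuated matroid whose values lie in such a space. Its $N$-fold convolution becomes exactly induced from a weighted matroid once $O(N^{1-1/d})$ valuated matroids of rank one are added. The constants depend on the function. Both exponents are best possible in the worst case, even if an arbitrary auxiliary network is allowed. In particular, there is a valuated matroid, given by the minors of a $9\times25$ matrix, no multiple of which is the value function of a linear-cost submodular flow problem.

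*Key Words:* M-convex function, base polyhedron, submodular flow, valuated matroid, network induction, isoperimetric inequality

## 1. INTRODUCTION

A linear function can be minimized over the base polyhedron of a submodular system by the greedy algorithm [5]. The submodular flow problem of Edmonds and Giles [3] combines this structure with a network. For nonlinear objectives, the corresponding role is played by M-convex functions [12]. Murota and Shioura [13] carried M-convexity from the integer lattice to polyhedral functions of real variables, and proved that it is preserved by induction through networks. Their class is defined by an axiom, which leaves open how much more it contains than the older linear theory.

Let $V$ be a finite set. A polyhedral convex function $f:\mathbf R^V\to\mathbf R\cup\{+\infty\}$ with nonempty domain is *M-convex* if it has the following property.

**(M-EXC)** Whenever $x,y\in\operatorname{dom}f$ and $x(u)>y(u)$, there is $v$ with $x(v)<y(v)$ such that, for all small $\alpha>0$,
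$$f(x)+f(y)\ge f(x-\alpha(\chi_u-\chi_v))+f(y+\alpha(\chi_u-\chi_v)).$$

The linear theory produces such functions as follows. Take a base polyhedron $\mathrm B(\sigma)\subseteq\mathbf R^E$, a cost vector $c\in\mathbf R^E$, a constant $\kappa$, a finite set $W$ of auxiliary nodes, and a map $\pi:E\to V\cup W$. Put
$$f(x)=\kappa+\min\left\{\langle c,y\rangle\ \middle|\ \begin{array}{l}y\in\mathrm B(\sigma),\\ y(\pi^{-1}(v))=x(v)\ \ (v\in V),\\ y(\pi^{-1}(w))=0\ \ (w\in W)\end{array}\right\}.\tag{1}$$
A proper function of this form is called *linearly induced*, of *size* $|E|$. It is called *elementary* if $W=\emptyset$. Value functions of linear-cost submodular flow problems are linearly induced. An elementary function is minimized by one run of the greedy algorithm.

In integer variables, the search for a constructive description of M-convexity has led to a series of counterexamples. Frank asked in 2003 whether every valuated matroid is induced from a matroid through a weighted bipartite graph (see [9]). For gross substitutes valuations, a description proposed by Hatfield and Milgrom [7] was refuted by Ostrovsky and Paes Leme [15], who replaced it with the matroid based valuation conjecture. Garg, Husić and Végh [6] answered a variant of Frank's question negatively. Husić, Loho, Smith and Végh [9] then found valuated matroids that cannot be obtained from matroids even with auxiliary nodes, and so refuted the conjecture of [15]. These results concern exact representations of a single copy of a function by matroids.

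The closest positive result is a theorem of Baldwin, Goldberg and Klemperer (see [1] and [10, Theorem 5]). It implies that an M-convex function with bounded domain on the lattice becomes an assignment function after convolution with another assignment function. Applied to $N$ copies, it uses a correction whose size is proportional to $N$.

We show that the correction can be made negligible, so that **polyhedral M-convex functions are precisely the polyhedral limits of elementary functions**. The cost of the reduction is controlled by an arithmetic invariant, the *period rank*, defined in Section 2.2. For period rank at most $d$, where $d\ge 1$, the results are as follows.

- The convolution of $f$ with a fixed network of capacity $\varepsilon$ is exactly elementary, of size $O(\varepsilon^{-d})$.
- For a valuated matroid whose values lie in a $\mathbf Q$-space of dimension $d$, the convolution of $N$ copies with $O(N^{1-1/d})$ suitable valuated matroids of rank one is exactly induced from a matroid. In this sense, Frank's question has an asymptotically positive answer.
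- For every $d$, both bounds are attained up to constant factors by a valuated matroid given by the minors of a matrix. The lower bounds hold for every approximation that keeps all sets of minimizers uniformly close, with any number of auxiliary nodes.

One mechanism explains both directions. A representation (1) distributes each linear piece of $f$ over the levels of the greedy algorithm. If two adjacent pieces are sufficiently rigid, this distribution must be invariant under translation by the jump in slope between them. No nonzero distribution of finite support is invariant, but the uniform distribution on a Følner set [4] is nearly so. The exponents above are those of the isoperimetric inequality in $\mathbf Z^d$.

Section 2 collects known facts and examples, and Section 3 states the theorems. The base polyhedra are constructed in Section 4. Section 5 proves a rigidity property of certain graphic matroids, from which the lower bounds are derived in Section 6.

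## 2. DEFINITIONS AND EXAMPLES

### 2.1. Review of Fundamental Results

We write $f[-p](x)=f(x)-\langle p,x\rangle$. The conjugate of $f$ is $f^\bullet$, and $\Box$ denotes infimal convolution. A proper polyhedral convex function $g$ is *L-convex* if
$$g(p)+g(q)\ge g(p\wedge q)+g(p\vee q),\qquad g(p+\lambda\mathbf 1)=g(p)+\lambda r$$
for all $p,q,\lambda$ and some constant $r$.

The *Lovász extension* of a set function $\sigma$ on $2^E$ with $\sigma(\emptyset)=0$ is
$$\hat\sigma(z)=\sum_{j<l}(z_j-z_{j+1})\,\sigma(\{e\mid z(e)\ge z_j\})+z_l\,\sigma(E),$$
where $z_1>\dots>z_l$ are the values of $z$. Submodular functions may take the value $+\infty$, except at $\emptyset$ and at the ground set. We use the following facts. Theorem numbers refer to [13].

**(P1)** For submodular $\sigma$, the support function of
$$\mathrm B(\sigma)=\{y\mid y(A)\le\sigma(A)\ (A\subseteq E),\ y(E)=\sigma(E)\}$$
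is $\hat\sigma$, and $\hat\sigma$ is L-convex (Theorems 4.30, 4.36).

**(P2)** A proper polyhedral convex function $f$ is M-convex if and only if $f^\bullet$ is L-convex. Also, $\partial f^\bullet(p)=\arg\min f[-p]$ and $(f_1\Box f_2)^\bullet=f_1^\bullet+f_2^\bullet$ (Theorems 4.5, 4.6, 5.1).

**(P3)** For L-convex $g$ and $p\in\operatorname{dom}g$, the *local function* $\rho(X)=g'(p;\chi_X)$ is submodular, and $g(p+q)=g(p)+\hat\rho(q)$ for all small $q$ (Theorem 4.32).

**(P4)** For L-convex $g$, the set $\operatorname{dom}g$ and each nonempty set $\arg\min g[-x]$ are described by inequalities $p(u)-p(v)\le\delta$. They are closed under $\wedge$, $\vee$ and addition of multiples of $\mathbf 1$ (Theorems 3.23, 4.25, 4.34).

**(P5)** Restriction to a box that meets the domain preserves M-convexity (Theorem 4.18). The convex closure of a discrete M-convex function with bounded domain is polyhedral M-convex and agrees with it on $\mathbf Z^V$ (Theorems 6.5, 6.9).

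Here a function on $\mathbf Z^V$ is *discrete M-convex* if it satisfies (M-EXC) with $\alpha=1$. It is a *valuated matroid* if, in addition, its domain lies in $\{0,1\}^V$; this is the sign convention for minimization. For bounded domains, discrete M-convexity is preserved by convolution and by aggregation of coordinates [12, Chapter 6].

### 2.2. Linearly Induced Functions and Period Rank

By (P1) and linear programming duality, the conjugate of (1) is
$$f^\bullet(p)=\min\{G(z)\mid z\in\mathbf R^{V\cup W},\ z|_V=p\},\qquad G(z)=\hat\sigma(z\circ\pi-c)-\kappa.\tag{2}$$
The function $G$ is L-convex. For elementary functions, adding conjugates corresponds to taking the product of the base polyhedra, and the sizes add.

**EXAMPLE 2.1** (submodular flows). Consider a directed graph on $V\cup W$ with capacities and linear costs, and a base polyhedron $B\subseteq\mathbf R^{V\cup W}$. Let $f(x)$ be the least cost of a flow $\xi$ with $\partial\xi+(x,\mathbf 0)\in B$. Then $f$ has the form (1). Indeed, let $E$ consist of the nodes and the two ends of each arc, and take the product of $B$ with one interval for each arc. Piecewise-linear convex arc costs are included by using parallel arcs.

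The R-minor valuated matroids of [9] arise from problems of this kind with a matroid base polytope and unit capacities. By the integrality theorem of [3], their convex closures have the form (1) with $\sigma$ integer-valued. ∎

The *period rank* of a polyhedral M-convex function $f$ is the least dimension of a $\mathbf Q$-subspace $\Lambda\subseteq\mathbf R$ with the following property. For some $a\in\mathbf R^V$, every finite directional derivative in an exchange direction satisfies
$$f'(x;\chi_u-\chi_v)\in a(u)-a(v)+\Lambda .$$
Only finitely many such derivatives occur, so the period rank is finite.

**EXAMPLE 2.2.** Let $f$ be the convex closure of a discrete M-convex function with bounded domain and values in a $\mathbf Q$-subspace $\Lambda$. A vector $\chi_u-\chi_v$ parallel to a linear piece of $f$ is a rational combination of differences of lattice points of that piece. Hence the definition is satisfied with $a=\mathbf 0$. In particular, integer-valued functions have period rank at most one. ∎

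We compare two functions through their minimizers. Put
$$\operatorname{dist}(f,\tilde f)=\sup_{p\in\mathbf R^V}\ d_{\rm H}\big(\arg\min f[-p],\ \arg\min\tilde f[-p]\big),$$
where $d_{\rm H}$ is the Hausdorff distance in the $\ell_1$-norm. We set $d_{\rm H}=0$ if both sets are empty and $d_{\rm H}=+\infty$ if exactly one is.

For $N>0$, the *multiple* $f_N(x)=Nf(x/N)$ has conjugate $Nf^\bullet$. For integer $N$, it is the $N$-fold convolution of $f$.

## 3. MAIN THEOREMS

Given a directed graph $(V,A)$ with costs $\delta\in\mathbf R^A$, put
$$h_\varepsilon(x)=\min\{\langle\delta,\xi\rangle\mid 0\le\xi\le\varepsilon,\ \partial\xi=x\}.$$
Its conjugate is
$$h_\varepsilon^\bullet(p)=\varepsilon\sum_{a=(u,v)\in A}\max\{p(u)-p(v)-\delta(a),0\}.\tag{3}$$

**THEOREM 3.1.** *Let $f$ be a polyhedral M-convex function of period rank at most $d$, where $d\ge1$. There are a directed graph $(V,A)$, costs $\delta$, and a constant $C$, depending only on $f$ and $d$, such that the following hold for every $\varepsilon\in(0,1]$.*

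(i) *$f\Box h_\varepsilon$ is elementary, of size at most $C\varepsilon^{-d}$.*

(ii) *$\operatorname{dist}(f,f\Box h_\varepsilon)\le C\varepsilon$, and $0\le f-f\Box h_\varepsilon\le C\varepsilon$ on $\operatorname{dom}f$.*

**COROLLARY 3.2.** *A proper polyhedral convex function is M-convex if and only if its conjugate is a pointwise limit of conjugates of elementary functions.*

**THEOREM 3.3.** *Let $f$ be a discrete M-convex function with bounded domain in $\mathbf Z_+^V$, whose finite values lie in a $\mathbf Q$-subspace of dimension $d\ge1$. There is a constant $C$, depending only on $f$ and $d$, with the following property.*

*For every integer $N\ge1$ there are rank-one valuated matroids $\nu_1,\dots,\nu_k$ on $V$ with $k\le CN^{1-1/d}$, a matroid on a set $E$, a map $\pi:E\to V$, weights $c\in\mathbf R^E$, and a constant $\kappa$ such that*
$$(\underbrace{f\Box\cdots\Box f}_{N}\,\Box\,\nu_1\Box\cdots\Box\nu_k)(x)=\kappa+\min\{c(B)\mid B\text{ is a base},\ |B\cap\pi^{-1}(v)|=x(v)\ (v\in V)\}$$
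*for all $x\in\mathbf Z^V$. The convolutions are taken over the integers.*

The proofs are given in Section 4. The next theorem, proved in Section 6, shows that neither exponent can be improved.

**THEOREM 3.4.** *For every $d\ge1$ there are a constant $c_d>0$ and a valuated matroid, given by the minors of a $(4+5d)\times(10+15d)$ matrix, whose values lie in a $\mathbf Q$-subspace of dimension $d$ and whose convex closure $f$ has the following properties. Let $N>0$, and let $\tilde f$ be any linearly induced function, with data as in (1).*

(i) *$\operatorname{dist}(f_N,\tilde f)\ge c_d\,N\,|E|^{-1/d}$.*

(ii) *If $\sigma$ is integer-valued and $N\ge1$, then $\operatorname{dist}(f_N,\tilde f)\ge c_d\,N^{1-1/d}$, whatever the size of $E$.*

Part (i) with $N=1$ shows that distance $\varepsilon$ requires size $\Omega(\varepsilon^{-d})$. Convolution with $k$ valuated matroids of rank one moves a function by distance at most $k$, so part (ii) matches Theorem 3.3.

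**COROLLARY 3.5.** *There is a valuated matroid, represented by a $9\times25$ matrix over $\mathbf Q(t)$, such that no multiple of its convex closure is linearly induced. In particular, it is not R-minor.*

*Proof.* Take $d=1$ in Theorem 3.4 (i), and use Example 2.1. ∎

**REMARK 3.6.** The constants above may be very large, and no polynomial-time construction is claimed. The lower bounds concern the distance $\operatorname{dist}$, not the approximation of function values alone. ∎

## 4. CONSTRUCTION OF BASE POLYHEDRA

### 4.1. Signed Decomposition

The first lemma is a version of the theorem of Baldwin, Goldberg and Klemperer [1, 10]. We include a proof because we need real coefficients and control of the offsets.

**LEMMA 4.1.** *Let $\Lambda$ be a subgroup of $\mathbf R$. Let $g:\mathbf R^V\to\mathbf R$ be continuous, and affine on each cell of a finite arrangement of hyperplanes $p(u)-p(v)=\delta$ with $\delta\in\Lambda$. Then*
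$$g(p)=\text{const}+\sum_{b}w_b\max_{v\in V_b}\{p(v)-c_b(v)\}\tag{4}$$
*for finitely many nonempty sets $V_b\subseteq V$, offsets $c_b(v)\in\Lambda$, and reals $w_b$ of either sign. If all gradients of $g$ are integral, the $w_b$ can be taken to be integers.*

*Proof.* We use induction on $|V|$, the case $V=\emptyset$ being trivial. Fix $u\in V$. By continuity, $\partial g/\partial p(u)$ does not change across a hyperplane that does not involve $u$. It is therefore constant on the boxes of a rectangular grid in the coordinates $p(v)-p(u)$, $v\ne u$.

Almost everywhere, such a function is a linear combination of indicators of sets
$$\{p\mid p(v)-c(v)<p(u)\ \ (v\in X)\},\qquad X\subseteq V-u,\quad c(v)\in\Lambda .$$
The coefficients are integers if the function is integer-valued. This indicator is the derivative with respect to $p(u)$ of $\max\{p(u),\max_{v\in X}(p(v)-c(v))\}$.

Subtract the corresponding combination of maxima from $g$. The remainder satisfies the hypotheses and is independent of $p(u)$. Taking $p(u)$ large shows that it satisfies the hypotheses as a function on $\mathbf R^{V-u}$. ∎

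### 4.2. Spreading the Terms over Levels

Let $g$ be an L-convex function of the form (4). We may assume that there is at least one term, possibly of weight zero. Let $D$ be the set of all offsets $c_b(v)$, and put $w=\sum_b|w_b|$. Let $\mathcal A$ be the set of triples
$$(u,v,\ c_b(u)-c_b(v))\qquad(u,v\in V_b),$$
where $u=v$ is allowed. For a finite set $\Phi\subseteq\mathbf R$, define
$$\partial\Phi=\{s\in\Phi+D\mid s-D\not\subseteq\Phi\}.$$

**LEMMA 4.2.** *For every nonempty finite $\Phi\subseteq\mathbf R$ there are a set $E$ of size $O(|\Phi|)$, a map $\pi:E\to V$, a vector $c\in\mathbf R^E$, and a submodular function $\sigma$ such that*
$$\hat\sigma(p\circ\pi-c)=|\Phi|\,g(p)+w\,|\partial\Phi|\sum_{(u,v,\delta)\in\mathcal A}\max\{p(u)-\delta,\ p(v)\}+\text{const}.\tag{5}$$
*If $g$ is nondecreasing and the $w_b$ are integers, then $\sigma$ can be chosen finite, nondecreasing and integer-valued.*

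*Proof.* Consider the following weighted subsets of $V\times\mathbf R$:
$$\begin{aligned}
Q(b,t)&=\{(v,t+c_b(v))\mid v\in V_b\}&&\text{of weight }w_b&&(t\in\Phi),\\
R(a,s)&=\{(u,s),(v,s-\delta)\}&&\text{of weight }w&&(a=(u,v,\delta)\in\mathcal A,\ s\in\partial\Phi).
\end{aligned}$$
Let $\Gamma$ be the set of second coordinates that occur, so that $|\Gamma|=O(|\Phi|)$. Put $E=V\times\Gamma$, $\pi(v,s)=v$ and $c(v,s)=s$. For $Y\subseteq E$, let $\sigma_0(Y)$ be the total weight of the listed sets that meet $Y$.

The Lovász extension of the indicator of $Y\cap Q\ne\emptyset$ is $z\mapsto\max_{e\in Q}z(e)$. Hence (5) holds for $\sigma_0$.

Let $\mathcal D$ be the distributive lattice of sets $Y$ that contain $(v,s')$ whenever they contain $(v,s)$ and $s'\in\Gamma$ is smaller than $s$. Every upper level set of $p\circ\pi-c$ belongs to $\mathcal D$. Thus (5) holds for any $\sigma$ that agrees with $\sigma_0$ on $\mathcal D$.

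We claim that $\sigma_0$ is submodular on $\mathcal D$. It suffices to consider $Y\in\mathcal D$ and distinct elements $e=(u,s)$, $e'=(v,s')$ outside $Y$ with $Y+e,\ Y+e'\in\mathcal D$. Then $u\ne v$, and
$$\sigma_0(Y+e)+\sigma_0(Y+e')-\sigma_0(Y)-\sigma_0(Y+e+e')\tag{6}$$
is the total weight of the listed sets that contain $e,e'$ and miss $Y$.

Choose $p$ such that $Y=\{(x,l)\in E\mid l<p(x)\}$, $p(u)=s$ and $p(v)=s'$. Let $J$ be the set of indices $b$ for which both $u$ and $v$ attain the maximum in the $b$-th term of (4) at $p$. The set $Q(b,t)$ contains $e,e'$ and misses $Y$ exactly when $b\in J$ and $t=s-c_b(u)$. These sets therefore contribute
$$\sum\{w_b\mid b\in J,\ s-c_b(u)\in\Phi\}\tag{7}$$
to (6). For small $\eta>0$, the submodularity of $g$ gives
$$\eta\sum_{b\in J}w_b=g(p+\eta\chi_u)+g(p+\eta\chi_v)-g(p)-g(p+\eta\chi_u+\eta\chi_v)\ge0 .$$

If $s\notin\partial\Phi$, the sum (7) runs over all of $J$ or over none of it, so it is nonnegative. If $s\in\partial\Phi$ and $J\ne\emptyset$, then $a=(u,v,s-s')$ belongs to $\mathcal A$. The set $R(a,s)=\{e,e'\}$ then contributes $w$, while (7) is at least $-w$. All other contributions are nonnegative, so the claim holds. We may therefore take $\sigma=\sigma_0$ on $\mathcal D$ and $\sigma=+\infty$ elsewhere.

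Suppose that $g$ is nondecreasing. The same argument shows that $\sigma_0(Y+e)\ge\sigma_0(Y)$ on $\mathcal D$. In this case $J$ consists of the terms in which $u$ attains the maximum, we have $\sum_{b\in J}w_b=g'(p;\chi_u)\ge0$, and we use $a=(u,u,0)$.

Now put $\sigma(Y)=\sigma_0(\overline Y)$, where $\overline Y$ is the least member of $\mathcal D$ containing $Y$. We have $\overline{Y\cup Y'}=\overline Y\cup\overline{Y'}$ and $\overline{Y\cap Y'}\subseteq\overline Y\cap\overline{Y'}$. Hence $\sigma$ is nondecreasing and submodular. It is integer-valued if the weights are integers. ∎

**LEMMA 4.3.** *Suppose that $D$ lies in a $\mathbf Q$-subspace of dimension $d\ge1$. For every integer $N\ge1$ there is a set $\Phi$ with $|\Phi|=N$ and $|\partial\Phi|=O(N^{1-1/d})$.*

*Proof.* The set $D$ lies in a subgroup of $\mathbf R$ isomorphic to $\mathbf Z^d$. Put $m=\lceil N^{1/d}\rceil$, and let $\Phi$ consist of the first $N$ points of $\{0,\dots,m-1\}^d$ in lexicographic order.

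Every axis-parallel line meets $\Phi$ in an interval. Translation by a unit vector therefore changes $\Phi$ in at most $2m^{d-1}$ points, and translation by any fixed vector changes it in $O(m^{d-1})$ points. Finally, $\partial\Phi$ is the union of the sets $(\Phi+t)\setminus(\Phi+t')$ over $t,t'\in D$. ∎

### 4.3. Proofs

*Proof of Theorem 3.1.* Adding a linear function preserves the class of elementary functions and commutes with convolution. It changes $h_\varepsilon$ only through the arc costs. We may thus assume that all finite slopes $f'(x;\chi_u-\chi_v)$ lie in a $\mathbf Q$-subspace $\Lambda$ of dimension $d$.

Since $f$ is polyhedral, some finite set of points meets every nonempty set $\arg\min f[-p]$. Let $f_0$ be the restriction of $f$ to a bounded box containing these points, and put $g=f_0^\bullet$. Then $g$ is finite and L-convex, and $g=f^\bullet$ on $\operatorname{dom}f^\bullet$.

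By (P4), each facet of a maximal region of linearity of $g$ lies in a hyperplane $p(u)-p(v)=\delta$. At a generic point $p$ of the facet, $\partial g(p)$ is a segment parallel to $\chi_u-\chi_v$. The function $f$ is affine on this segment, with slope $\delta$. Hence $\delta\in\Lambda$, and Lemma 4.1 gives (4) with $D\subseteq\Lambda$.

Let $A$ have an arc $(u,v)$ of cost $\delta$ for each $(u,v,\delta)\in\mathcal A$ with $u\ne v$. By Lemma 4.3, choose $\Phi$ of size $O(\varepsilon^{-d})$ with $\varepsilon'=w|\partial\Phi|/|\Phi|\le\varepsilon$. Dividing (5) by $|\Phi|$ shows that $g+h_{\varepsilon'}^\bullet$ is, up to an affine function, the conjugate of an elementary function of size $O(\varepsilon^{-d})$.

To obtain $f^\bullet+h_\varepsilon^\bullet$, it remains to add three things:

- an affine function, which corresponds to a base polyhedron consisting of one point;
- the function $h^\bullet_{\varepsilon-\varepsilon'}$, which corresponds to one segment for each arc;
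- the indicator function of $\operatorname{dom}f^\bullet$, which by (P4) corresponds to one ray for each inequality.

These increase the size by a constant. Taking conjugates proves (i).

By (P2), $\arg\min(f\Box h_\varepsilon)[-p]$ is the Minkowski sum of $\arg\min f[-p]$ and a nonempty subset of $\operatorname{dom}h_\varepsilon$. Hence the distance is at most $2|A|\varepsilon$.

We have $f\Box h_\varepsilon\le f$ because $h_\varepsilon(\mathbf 0)\le0$. For $p\in\partial f(x)$, Fenchel's inequality gives $(f\Box h_\varepsilon)(x)\ge f(x)-h_\varepsilon^\bullet(p)$. Finitely many vectors $p$ suffice for all $x\in\operatorname{dom}f$, so (3) proves (ii). ∎

*Proof of Corollary 3.2.* If $f$ is M-convex, then $f^\bullet+h_\varepsilon^\bullet\to f^\bullet$ pointwise as $\varepsilon\to0$.

Conversely, let L-convex functions $g_j$, with slopes $r_j$ along $\mathbf 1$, converge pointwise to $f^\bullet$. Submodularity passes to the limit. The $r_j$ are bounded, since otherwise $f^\bullet(p+\mathbf 1)$ or $f^\bullet(p-\mathbf 1)$ would be $-\infty$ for $p\in\operatorname{dom}f^\bullet$. Linearity along $\mathbf 1$ therefore passes to the limit as well. Now apply (P2). ∎

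*Proof of Theorem 3.3.* Let $g$ be the conjugate of $f$. It is finite, L-convex and nondecreasing, and its gradients are integral. By Example 2.2 and the argument above, it has the form (4), with integers $w_b$ and with $D$ in the given subspace.

Apply Lemmas 4.2 and 4.3 with $|\Phi|=N$. The function $\max\{p(u)-\delta,p(v)\}$ is the conjugate of the rank-one valuated matroid with values $\delta$ at $\chi_u$ and $0$ at $\chi_v$. Up to a constant, the right-hand side of (5) is therefore the conjugate of the convolution in the theorem, with
$$k=w\,|\partial\Phi|\,|\mathcal A|=O(N^{1-1/d}).$$

The function $\sigma$ is the rank function of an integral polymatroid. By Helgason's construction [8], its elements can be replaced by groups of elements of a matroid, so that the integral points of $\mathrm B(\sigma)$ are exactly the count vectors of the bases. Let the new elements inherit $\pi$ and $c$.

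For a suitable $\kappa$, the two sides of the asserted identity are now discrete M-convex functions with bounded domains and the same conjugate. They are equal by (P5). ∎

## 5. RIGIDITY OF GRAPHIC MATROIDS

For a set function $\varphi$ and a pair of sets $P=(X,Y)$, write
$$\Delta\varphi(P)=\varphi(X)+\varphi(Y)-\varphi(X\cap Y)-\varphi(X\cup Y).$$
In a matroid with rank function $\rho$, the pair $P$ is *modular* if $\Delta\rho(P)=0$. The next lemma is a quantitative form of Nguyen's theorem [14] that the rank function of a connected matroid is extreme.

**LEMMA 5.1.** *Let $\rho$ be the rank function of a connected matroid on $V$. There is a constant $C$ such that, for all pairs $P,P'$ with $\Delta\rho(P)=\Delta\rho(P')=1$ and all submodular $\varphi:2^V\to\mathbf R$,*
$$|\Delta\varphi(P)-\Delta\varphi(P')|\le C\sum_{Q\ \mathrm{modular}}\Delta\varphi(Q).$$

*Proof.* Let $\varphi$ be any set function with $\Delta\varphi(Q)=0$ for all modular pairs $Q$. After subtracting a modular function, we may assume that $\varphi$ vanishes on $\emptyset$ and on singletons. It then vanishes on all independent sets.

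Any two sets with spanning intersection form a modular pair. Hence $\varphi(X)=\varphi(V)-\sum_{v\notin X}a_v$ on spanning sets, for some numbers $a_v$. By connectivity, any two elements are exchanged in some pair of bases, so all $a_v$ have a common value $a$.

For arbitrary $X$, choose a base $B$ with $|B\cap X|=\rho(X)$. The pair $(X,B)$ is modular, so
$$\varphi(X)=\varphi(X\cup B)=a(|X|-\rho(X)).$$
Thus $\Delta\varphi(P)=\Delta\varphi(P')$.

The functional $\varphi\mapsto\Delta\varphi(P)-\Delta\varphi(P')$ is therefore a linear combination of the functionals $\varphi\mapsto\Delta\varphi(Q)$ with $Q$ modular. These are nonnegative on submodular functions, and the lemma follows. ∎

A *clique star* is a graph built from vertex-disjoint complete graphs, each with at least four vertices. One of them is central. Each of the others is joined to the central one by a matching that covers all of its own vertices. A clique star is 3-edge-connected, and its cycle matroid is connected.

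The next lemma says that an auxiliary element is of no help in representing a clique star. Limits on the power of auxiliary elements were studied for cut functions in [16] and, by uncrossing, for sparse paving matroids in [9].

**LEMMA 5.2.** *Let $V$ be the edge set of a clique star, and let $w\notin V$. Suppose that $\mathcal T\subseteq2^{V+w}$ has the following properties.*

(a) *For each $X\subseteq V$, at least one of $X$ and $X+w$ belongs to $\mathcal T$.*

(b) *If $S,S'\in\mathcal T$ and $(S\cap V,S'\cap V)$ is a modular pair, then $S\cap S',\ S\cup S'\in\mathcal T$.*

*Then $\mathcal T$ contains all sets avoiding $w$, or all sets containing $w$, or, for some $v\in V$, all sets containing both or neither of $v$ and $w$.*

*Proof.* Put $\mathcal U=\{X\subseteq V\mid X\in\mathcal T\}$ and $\mathcal W=\{X\subseteq V\mid X+w\in\mathcal T\}$. These families cover $2^V$. Comparable sets form modular pairs, so $\mathcal U$ is closed under taking subsets and $\mathcal W$ under taking supersets. We may assume that $V\notin\mathcal U$ and $\emptyset\notin\mathcal W$. It then suffices to find $v$ with $\{v\}\in\mathcal W$ and $V-v\in\mathcal U$.

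Property (b) gives two rules.

- A forest belongs to $\mathcal U$ if all its singletons do.
- If $X\in\mathcal U$ and a cycle $C\in\mathcal U$ satisfies $C\setminus X=\{e\}$, then $X+e\in\mathcal U$.

A *square* is a 4-cycle containing two edges of the same matching. A *short cycle* is a triangle or a square. Every short cycle is chordless, and every triangle lies in one of the cliques.

**Claim.** Let $X=V$ or $X=V-v$. If $\mathcal U$ contains all singletons and short cycles in $X$, then $X\in\mathcal U$.

Start with a spanning tree consisting of one edge of $X$ from each matching, and of a star in each clique whose center is not incident with $v$. Add the remaining clique edges of $X$ by means of triangles. Each matching has at least four edges, and a clique edge lies in at most one square of that matching. The edges of a matching that lie in $X$ are therefore linked to each other by squares in $X$, and they can be added one at a time. This proves the claim.

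Suppose that no singleton belongs to $\mathcal W$, so that all singletons belong to $\mathcal U$. Let $C\notin\mathcal U$ be a triangle, and take a $K_4$ containing it. If the other three triangles of this $K_4$ were in $\mathcal U$, the two rules would give $C\in\mathcal U$. So one of them, say $C'$, is not in $\mathcal U$. Then $C,C'\in\mathcal W$ form a modular pair whose intersection is a singleton, a contradiction. Thus all triangles belong to $\mathcal U$.

Next let $C\notin\mathcal U$ be a square. A third edge of the same matching extends $C$ to a triangular prism. If the other two squares of the prism were in $\mathcal U$, the two rules would give $C\in\mathcal U$. So there is a square $C'\notin\mathcal U$ that shares exactly one edge with $C$. The pair $(C,C')$ is modular, since $3+3=1+5$, and we obtain the same contradiction. The claim now gives $V\in\mathcal U$, contrary to assumption.

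Hence $\{v\}\in\mathcal W$ for some $v$. A singleton or short cycle $C$ in $V-v$ does not span $v$, so $(C,\{v\})$ is a modular pair with empty intersection. Therefore $C\notin\mathcal W$, and so $C\in\mathcal U$. The claim gives $V-v\in\mathcal U$. ∎

## 6. LOWER BOUNDS

### 6.1. The Valuated Matroid

Fix positive reals $\lambda_1,\dots,\lambda_d$ that are linearly independent over $\mathbf Q$. Give $\mathbf Q(t_1,\dots,t_d)$ the valuation under which a polynomial has value $\min\sum_i m_i\lambda_i$, the minimum being taken over its monomials $t_1^{m_1}\cdots t_d^{m_d}$.

Take a vector space with basis $\alpha_j,\beta_{ij},\zeta_i$, where $1\le i\le d$ and $1\le j\le4$. Let $V$ be the following set of $10+15d$ columns, where $1\le j<l\le 4$ in the terms with two indices:
$$\begin{array}{ll}
\alpha_j,\quad \alpha_j-\alpha_l; &\\
\beta_{ij}-t_i\alpha_j,\quad \beta_{ij}-\beta_{il} &(\text{for fixed } i\text{, these ten form the set }H_i);\\
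\zeta_i,\quad \zeta_i+\beta_{ij}-\alpha_j. &
\end{array}$$
For a set $B$ of $4+5d$ columns, let $\omega(B)$ be the valuation of their determinant. This is a valuated matroid [2], with values in the span of the $\lambda_i$. Let $f$ be its convex closure, and put
$$g(p)=f^\bullet(p)=\max_B\{p(B)-\omega(B)\}.$$
The local function of $g$ at $p$ is the rank function of the matroid formed by the maximizing sets $B$.

**LEMMA 6.1.** *For each $i$, the function $g$ is affine on the segment from $\mathbf 0$ to $\lambda_i\chi_{H_i}$. Its local functions at both ends are rank functions of clique stars. The set $H_i$ contains a cycle of the first graph, and $V\setminus H_i$ contains a cycle of the second.*

*Proof.* Set all the indeterminates to zero. The columns become the edge vectors of a clique star on affinely independent points. Its central clique has vertices $0,\alpha_1,\dots,\alpha_4$. Its $i$-th outer clique has vertices $\zeta_i$ and $\zeta_i+\beta_{ij}$, and edge set $H_i$. This matrix has full rank. Hence $g(\mathbf 0)=0$, and the maximizers at $\mathbf 0$ are the spanning trees of this graph.

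Now return to the original matrix. Multiply the columns in $H_i$ by $t_i^{-1}$ and the four rows $\beta_{ij}$ by $t_i$. The valuation of the minor $B$ becomes
$$4\lambda_i-\big(\lambda_i|B\cap H_i|-\omega(B)\big).$$
All entries are still polynomials. Setting the indeterminates to zero turns the columns with index $i$ into
$$\beta_{ij}-\alpha_j,\qquad\beta_{ij}-\beta_{il},\qquad\zeta_i,\qquad\zeta_i-\alpha_j .$$
We again obtain a clique star of full rank. The vertex $\zeta_i$ has joined the central clique, and $\beta_{i1},\dots,\beta_{i4}$ form an outer clique.

Hence $g(\lambda_i\chi_{H_i})=4\lambda_i$, and the maximizers are the spanning trees of this second graph. Since $g'(\mathbf 0;\chi_{H_i})=4$, convexity shows that $g$ is affine on the segment. The assertions about cycles are clear. ∎

### 6.2. Heights and Profiles

Let $\tilde f$ be linearly induced, and suppose that $k=\operatorname{dist}(f_N,\tilde f)$ is finite. From now on, constants in $O(k)$ depend only on $d$. In particular, they do not depend on $N$, $E$ or $W$.

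Put $U=V\cup W$ and $\tilde g=\tilde f^\bullet$. The function $\tilde g$ is finite everywhere and is given by (2). It is L-convex, being a partial minimum of $G$ [13, Theorem 4.35].

Call $z\in\mathbf R^U$ *optimal* if $G(z)=\tilde g(z|_V)$. Optimality is preserved by adding multiples of $\mathbf 1$. For optimal $z$, let $\rho_z$ and $r_z$ be the local functions of $g$ and $\tilde g$ at $z|_V$, and let $F_z$ be the local function of $G$ at $z$. By (P2) and the definition of $k$,
$$|r_z(X)-N\rho_z(X)|\le k\qquad(X\subseteq V).\tag{8}$$

The *trace* of $S\subseteq U$ is $S\cap V$. The *excess* of $S$ is
$$\operatorname{ex}_z(S)=F_z(S)-r_z(S\cap V)\ \ge 0 .$$
It vanishes if $z+t\chi_S$ is optimal for small $t>0$.

The *height* of $e\in E$ at $z$ is $z(\pi(e))-c(e)$. Let $E_\tau$ be the set of elements of height $\tau$, and $E_{>\tau}$ the set of those of greater height. The definition of the Lovász extension gives
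$$F_z=\sum_{\tau\in\mathbf R}F_{z,\tau},\qquad F_{z,\tau}(S)=\sigma\big(E_{>\tau}\cup(E_\tau\cap\pi^{-1}(S))\big)-\sigma(E_{>\tau}).\tag{9}$$
Each $F_{z,\tau}$ is submodular, and at most $|E|$ of them are nonzero.

The *corners* of a pair $P=(S,S')$ of subsets of $U$ are $S$, $S'$, $S\cap S'$ and $S\cup S'$. Let $\operatorname{Ex}_z(P)$ be the sum of their four excesses. If it is finite, the *profile* of $P$ is the nonnegative function
$$\mu_z(P):\ \tau\mapsto\Delta F_{z,\tau}(P).$$
Profiles are compared in the $\ell_1$-norm $\|\cdot\|$, and $\mu\approx\mu'$ means $\|\mu-\mu'\|=O(k)$. Set operations and maps are applied to pairs componentwise.

**LEMMA 6.2.** *Let $z$ be optimal, and let $\operatorname{Ex}_z(P)$ and $\operatorname{ex}_z(Z)$ be finite. Suppose that all corners of $P\cup Z$ have the same trace. Then*
$$\|\mu_z(P)-\mu_z(P\cap Z)\|+\operatorname{Ex}_z(P\cap Z)\le\operatorname{Ex}_z(P)+4\operatorname{ex}_z(Z)+\sum_Q\Delta r_z(Q\cap V,Z\cap V),$$
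*where $Q$ runs over the corners of $P$. The same statement holds with $P\cap Z$ and $P\cup Z$ interchanged.*

*Proof.* All values below are finite by submodularity. Give the corners the signs $+,+,-,-$. For each $\tau$,
$$\Delta F_{z,\tau}(P)-\Delta F_{z,\tau}(P\cap Z)=\Delta F_{z,\tau}(P\cup Z)+\sum_Q\pm\Delta F_{z,\tau}(Q,Z).$$
Every quantity $\Delta F_{z,\tau}(\cdot)$ is nonnegative. Summing absolute values over $\tau$ therefore gives
$$\|\mu_z(P)-\mu_z(P\cap Z)\|\le\Delta F_z(P\cup Z)+\sum_Q\Delta F_z(Q,Z).$$
By the assumption on the traces, the first term on the right is at most $\sum_Q\operatorname{ex}_z(Q\cup Z)$. Moreover,
$$\Delta F_z(Q,Z)+\operatorname{ex}_z(Q\cup Z)+\operatorname{ex}_z(Q\cap Z)=\operatorname{ex}_z(Q)+\operatorname{ex}_z(Z)+\Delta r_z(Q\cap V,Z\cap V).\tag{10}$$
Summing (10) over $Q$ proves the lemma. The other case is symmetric. ∎

### 6.3. The Profile of a Rigid Point

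Call an optimal point $z$ *rigid* if $\rho_z$ is the rank function of a clique star.

For $K\subseteq V$, a *lift above $K$* is a map $L$ from $\{X\mid K\subseteq X\subseteq V\}$ to $2^U$ that preserves unions and intersections and satisfies $L(X)\cap V=X$. Each $w\in W$ then lies in all the sets $L(X)$, or in none, or it *follows* some $v\in V\setminus K$. The last case means that $w\in L(X)$ if and only if $v\in X$.

A set is *good* at $z$ if its excess is $O(k)$. A lift is good if all its values are good.

**LEMMA 6.3.** *Let $z$ be rigid.*

(i) *There is a good lift $L$ above $\emptyset$.*

(ii) *For such a lift, $\mu_z(L(P))\approx\mu_z(L(P'))$ whenever $\Delta\rho_z(P)=\Delta\rho_z(P')=1$.*

(iii) *If $L$ and $L'$ are good lifts above $K$, then $\mu_z(L(P))\approx\mu_z(L'(P))$ for every pair $P$ of subsets of $V$ containing $K$.*

To prove this, we first show how to move among optimal points. For $H\subseteq V$, an *$H$-path of length $\lambda$* is a sequence $z_0,\dots,z_m$ with
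$$z_j=z_{j-1}+\delta_j\chi_{Z_j},\qquad Z_j\cap V=H,\qquad\delta_j>0,\qquad\sum_j\delta_j=\lambda .$$
We require that every point of each segment $[z_{j-1},z_j]$ be optimal, and that $\tilde g$ be affine on the projection of each segment to $\mathbf R^V$.

**LEMMA 6.4.** *For every optimal $z$, every $H\subseteq V$ and every $\lambda>0$, there is an $H$-path of length $\lambda$ starting at $z$. In particular, some set with trace $H$ has excess zero at $z$.*

*Proof.* Put $p=z|_V$. By concatenating paths, we may assume that $\tilde g$ is affine on $[p,p+\lambda\chi_H]$. Let $x$ be a subgradient of $\tilde g$ at the midpoint, and let $z'$ be optimal with $z'|_V=p+\lambda\chi_H$.

The set $\arg\min G[-(x,\mathbf 0)]$ contains $z$ and $z'$, and all its points are optimal. By (P4), it contains
$$z(s)=(z+s\mathbf 1)\wedge(z\vee z')\qquad(0\le s\le\lambda).$$
This curve starts at $z$ and projects to $p+s\chi_H$. It is piecewise linear, with directions in $\{0,1\}^U$. ∎

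*Proof of Lemma 6.3.* (i): By Lemma 6.4 and (8),
$$\Big|\min_{Y\subseteq W}F_z(X\cup Y)-N\rho_z(X)\Big|\le k\qquad(X\subseteq V).\tag{11}$$
Fix a minimizer $Y_X$ for each $X$. Identify elements of $W$ that belong to exactly the same sets $Y_X$. This preserves submodularity and (11), and leaves at most $2^{2^{|V|}}$ auxiliary elements. We remove them one at a time.

Suppose that the current function satisfies (11) with error $k'$, and let $w$ be an auxiliary element. Minimizing over the other auxiliary elements gives a submodular function $F$ on $2^{V+w}$. Put $\eta(S)=F(S)-N\rho_z(S\cap V)$. Then
$$\eta\ge-k',\qquad\min\{\eta(X),\eta(X+w)\}\le k'\quad(X\subseteq V).$$
If the traces of $S$ and $S'$ form a modular pair, then both $\eta(S\cap S')$ and $\eta(S\cup S')$ are at most $\eta(S)+\eta(S')+k'$.

Choose $\theta=3^jk'$, with $0\le j\le2^{|V|+1}$, so that $\eta$ has no value in $(\theta,3\theta]$. The family $\mathcal T=\{S\mid\eta(S)\le\theta\}$ then satisfies the hypotheses of Lemma 5.2. We can therefore exclude $w$ from all sets, or include it in all sets, or identify it with some $v\in V$, so that (11) holds with error $\theta$.

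Each of these operations preserves submodularity. Both the number of steps and the growth factor of the error are bounded in terms of $|V|$. At the end we have a good lift.

(ii): Apply Lemma 5.1 to each submodular function $F_{z,\tau}\circ L$, and sum over $\tau$. For a modular pair $Q$,
$$\sum_\tau\Delta(F_{z,\tau}\circ L)(Q)=\Delta(F_z\circ L)(Q)=N\Delta\rho_z(Q)+O(k)=O(k).$$

(iii): By (8) and (10), the union and the intersection of two good sets are good whenever their traces form a modular pair. For distinct $u,v$, the pair $(V-u,V-v)$ is modular, by 3-edge-connectivity. Hence the following sets are good:
$$Z_0=L(K)\cup L'(K),\qquad Z_1=L(V)\cap L'(V)\cap\bigcap_{\substack{u,v\in V\setminus K\\u\ne v}}\big(L(V-u)\cup L'(V-v)\big).$$
Their traces are $K$ and $V$.

An auxiliary element of $Z_1\setminus Z_0$ follows some $u$ under $L$ and some $v$ under $L'$. The definition of $Z_1$ forces $u=v$. Therefore
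$$(L(P)\cap Z_1)\cup Z_0=(L'(P)\cap Z_1)\cup Z_0 .$$
For each of the two lifts, apply Lemma 6.2 first to the intersection with $Z_1$ and then to the union with $Z_0$. The terms $\Delta r_z$ vanish because the traces involved are comparable. Thus both profiles are within $O(k)$ of the profile of this common pair. ∎

For rigid $z$, we now write $\mu_z=\mu_z(L(P))$, where $L$ is a good lift above $\emptyset$ and $\Delta\rho_z(P)=1$. By Lemma 6.3, the choices of $L$ and $P$ affect $\mu_z$ only by $O(k)$. Adding $\lambda\mathbf 1$ to $z$ raises every height by $\lambda$. Hence
$$\|\mu_z\|=N+O(k),\qquad\mu_{z+\lambda\mathbf 1}(\cdot+\lambda)\approx\mu_z .\tag{12}$$

### 6.4. Transport of Profiles

A path may have arbitrarily many segments. The point of the next lemma is that the errors along it telescope.

**LEMMA 6.5.** *Let $z_0,\dots,z_m$ be an $H$-path of length $\lambda$ whose ends are rigid. Suppose that $g$ is affine on its projection, and that $H$ contains a cycle of the clique star at $z_0$. Then $\mu_{z_m}(\cdot+\lambda)\approx\mu_{z_0}$.*

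*Proof.* Put $K=V\setminus H$ and $\bar Z_j=U\setminus Z_j$. During step $j$, the heights of the elements of $\pi^{-1}(Z_j)$ rise by $\delta_j$, and the other heights stay fixed. Subdivide the path so that no rising height meets a fixed height in the interior of a step.

We first show that, for $S\subseteq Z_j$,
$$F_{z_{j-1},\tau}(S)=F_{z_j,\tau+\delta_j}(S\cup\bar Z_j)-F_{z_j,\tau+\delta_j}(\bar Z_j).\tag{13}$$
Both sides vanish if no rising element has height $\tau$ at $z_{j-1}$. Otherwise, the elements above $\tau$ at $z_{j-1}$ are exactly the elements above $\tau+\delta_j$ at $z_j$, together with the fixed elements of height $\tau+\delta_j$. Then (13) follows from (9).

We also have
$$r_{z_{j-1}}(X)=r_{z_j}(X\cup K)-r_{z_j}(K)\qquad(X\subseteq H).\tag{14}$$
Indeed, $\tilde g$ is affine on the projected segment, so its subdifferential is constant on the open segment. By (P3), the two sides of (14) are its derivative in the direction $\chi_X$, computed near the two ends. The same argument, applied to $g$, gives
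$$\rho_{z_0}(X)=\rho_{z_m}(X\cup K)-\rho_{z_m}(K)\qquad(X\subseteq H).\tag{15}$$
Finally, $\operatorname{ex}_{z_{j-1}}(Z_j)=\operatorname{ex}_{z_j}(\bar Z_j)=0$, because the segment consists of optimal points.

Let $L$ be a good lift above $\emptyset$ at $z_0$. For $X\subseteq H$, define
$$S_1(X)=L(X)\cap Z_1,\qquad T_j(X)=S_j(X)\cup\bar Z_j,\qquad S_{j+1}(X)=T_j(X)\cap Z_{j+1}.$$
These maps preserve unions and intersections. The traces of $S_j(X)$ and $T_j(X)$ are $X$ and $X\cup K$.

Let $P$ be any pair of subsets of $H$. At the initial point, Lemma 6.2 gives
$$\|\mu_{z_0}(L(P))-\mu_{z_0}(S_1(P))\|+\operatorname{Ex}_{z_0}(S_1(P))\le\operatorname{Ex}_{z_0}(L(P)).$$
Along step $j$, equations (13) and (14) give
$$\operatorname{Ex}_{z_j}(T_j(P))=\operatorname{Ex}_{z_{j-1}}(S_j(P)),\qquad\mu_{z_j}(T_j(P))(\cdot+\delta_j)=\mu_{z_{j-1}}(S_j(P)).$$

For $0<j<m$, put $\gamma_j=r_{z_j}(H)+r_{z_j}(K)-r_{z_j}(V)$. Submodularity gives $\Delta r_{z_j}(X\cup K,H)\le\gamma_j$ for $X\subseteq H$. By Lemma 6.2,
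$$\|\mu_{z_j}(T_j(P))-\mu_{z_j}(S_{j+1}(P))\|+\operatorname{Ex}_{z_j}(S_{j+1}(P))\le\operatorname{Ex}_{z_j}(T_j(P))+4\gamma_j .$$

The number $\gamma_j$ is the jump at $z_j|_V$ in the slope of $\tilde g$ along the projected path. By (8), all these slopes are within $k$ of the constant slope of $Ng$. Hence $\sum_j\gamma_j\le2k$. Adding the relations above, we obtain
$$\big\|\mu_{z_0}(L(P))-\mu_{z_m}(T_m(P))(\cdot+\lambda)\big\|+\operatorname{Ex}_{z_m}(T_m(P))\le\operatorname{Ex}_{z_0}(L(P))+8k=O(k).\tag{16}$$

Since $P$ is arbitrary, (16) shows that $X\cup K\mapsto T_m(X)$ is a good lift above $K$ at $z_m$.

Now take a cycle $C\subseteq H$ of the clique star at $z_0$, an edge $v\in C$, and $P=(C-v,\{v\})$. Then $\Delta\rho_{z_0}(P)=1$, and $\Delta\rho_{z_m}(P\cup K)=1$ by (15). By Lemma 6.3,
$$\mu_{z_0}(L(P))\approx\mu_{z_0},\qquad\mu_{z_m}(T_m(P))\approx\mu_{z_m}.$$
The lemma follows from (16). ∎

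### 6.5. Proof of Theorem 3.4

We use the following standard consequence of the Loomis–Whitney inequality.

**LEMMA 6.6.** *Let $\mu:\mathbf R\to\mathbf R_+$ be supported on at most $s$ points. If $\|\mu(\cdot+\lambda_i)-\mu\|\le M$ for $i=1,\dots,d$, then $\|\mu\|\le s^{1/d}M$.*

*Proof.* For a finite set $Y\subseteq\mathbf R$, let $b_i(Y)$ be the number of $\tau\in Y$ with $\tau+\lambda_i\notin Y$.

Suppose that $Y$ is nonempty and lies in one coset of $\mathbf Z\lambda_1+\dots+\mathbf Z\lambda_d\cong\mathbf Z^d$. The Loomis–Whitney inequality [11] bounds $|Y|^{d-1}$ by the product of the sizes of the $d$ projections of $Y$ along the axes. The $i$-th projection has at most $b_i(Y)$ points. Hence, if $|Y|\le s$,
$$|Y|\le s^{1/d}\,|Y|^{1-1/d}\le s^{1/d}\cdot\frac1d\sum_ib_i(Y).$$
Summing over cosets extends the bound $|Y|\le s^{1/d}d^{-1}\sum_i b_i(Y)$ to every $Y$ with $|Y|\le s$.

Apply this bound to $Y_t=\{\tau\mid\mu(\tau)>t\}$ and integrate over $t>0$. Since $\int_0^\infty b_i(Y_t)\,dt\le M$, the lemma follows. ∎

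*Proof of Theorem 3.4.* We may assume that $k$ is finite. Choose an optimal point $z$ with $z|_V=\mathbf 0$. It is rigid by Lemma 6.1.

Fix $i$. By Lemma 6.4, there is an $H_i$-path $z=z_0,\dots,z_m=z'$ of length $\lambda_i$. Lemmas 6.1 and 6.5 give
$$\mu_{z'}(\cdot+\lambda_i)\approx\mu_z .$$

Now traverse the path backwards while adding multiples of $\mathbf 1$. The points
$$z_{m-j}+(\delta_m+\dots+\delta_{m-j+1})\mathbf 1\qquad(j=0,\dots,m)$$
form a $(V\setminus H_i)$-path of length $\lambda_i$ from $z'$ to $z+\lambda_i\mathbf 1$. By Lemma 6.1, it also satisfies the hypotheses of Lemma 6.5. Together with (12), this gives
$$\mu_{z'}\approx\mu_{z+\lambda_i\mathbf 1}(\cdot+\lambda_i)\approx\mu_z .$$
Therefore $\mu_z(\cdot+\lambda_i)\approx\mu_z$ for every $i$.

Let $s\ge1$ be any upper bound on the size of the support of $\mu_z$. Lemma 6.6 and (12) yield
$$N\le C_d\,k\,s^{1/d}\tag{17}$$
for a constant $C_d$ depending only on $d$. By (9), we may take $s=|E|$. This proves (i).

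Suppose that $\sigma$ is integer-valued and $N\ge1$. If $k>N$, then (ii) holds with any $c_d\le1$. Otherwise, $\mu_z$ takes nonnegative integer values by (9), so its support has at most $\|\mu_z\|=N+O(k)=O(N)$ points. Now (17) gives $k\ge c_dN^{1-1/d}$. This proves (ii). ∎
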